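\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\usepackage{booktabs}

\title{DRESS and PSPACE: The Staircase Can Break at Any Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}

\begin{document}

\maketitle

\begin{abstract}
DRESS iterates a non-linear map on the edge values of a graph and uses the sorted limit as a fingerprint. $\Delta^k$-DRESS does this on every subgraph obtained by deleting $k$ vertices, and has been proposed as a counterpart of the Weisfeiler--Leman hierarchy. The theory rests on the claim that the iteration always converges to a unique fixed point.

This paper asks how much computation the iteration can perform on the way to its limit. We show that it can perform any polynomial-space computation, on unweighted graphs of bounded degree and from the standard uniform start. It follows that: (i) DRESS need not converge, and it can have attracting fixed points with different fingerprints; (ii) for every $k$ there is a graph whose fingerprints exist at all depths below $k$ but not at depth $k$; and (iii) for every fixed $k$, it is PSPACE-hard to decide whether the $\Delta^k$-DRESS fingerprint exists, and PSPACE-hard to approximate it within $1/2$ when it does.
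\end{abstract}

\section{Introduction}

\subsection{Background: DRESS and Its Limit}

DRESS \cite{dress} develops an edge similarity introduced by Castrillo, Le\'on and G\'omez \cite{dss}. In each round an edge collects the values on the triangles containing it and is normalized at its two ends. Castrillo Velilla \cite{climbing} studies the hierarchy $\Delta^k$-DRESS, which records the limit on every $k$-vertex-deleted subgraph. That paper describes a staircase on which each deletion gains one Weisfeiler--Leman (WL) dimension.

A WL refinement of fixed dimension stops after polynomially many rounds, since it refines a finite partition. DRESS has real-valued states and no such bound. We therefore ask: \emph{what can a run of DRESS compute, and what does it cost to reach a given step of the staircase?}

\subsection{Evidence from Earlier Papers}

The existing evidence suggests that the limit is easy to reach. All experiments in \cite{dress} meet their tolerance in at most 30 rounds, including one on 59 million vertices. Theorem~1 of \cite{dress} asserts convergence to a unique fixed point from every uniform start. Its argument appeals to Birkhoff's contraction theorem and leaves the contraction constant unverified. The assertion is repeated in \cite{climbing} for arbitrary positive starts, and the definition of $\Delta^k$-DRESS depends on it. We know of no earlier counterexample or hardness result.

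\subsection{Contribution of This Paper}

We prove that DRESS simulates iterated Boolean circuits, and that the simulation survives the deletion of any $k$ vertices (Simulation Theorem~\ref{thm:sim}). This has three consequences.

\begin{enumerate}
\item \textbf{(No limit, several fixed points).} Both the convergence and the uniqueness asserted in \cite[Theorem~1]{dress} fail, on the same graph (Theorem~\ref{thm:false}).
\item \textbf{(Every depth).} For every $k$, the first depth at which the fingerprint fails to exist can be exactly $k$ (Theorem~\ref{thm:break}).
\item \textbf{(Hardness).} At every fixed depth, existence and approximation of the fingerprint are PSPACE-hard, and a convergent run can need $2^{\Omega(|V|)}$ rounds (Theorem~\ref{thm:hard}).
\end{enumerate}

Simulating iterated monotone circuits is a standard way to prove a dynamical system PSPACE-hard. For that step (Lemma~\ref{lem:circuit}) we follow Goles, Montealegre, Salo and T\"orm\"a \cite{goles}. The new work is to build one-way, error-correcting gates from an update rule that is undirected and has no parameters.

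\section{Preliminaries}

\subsection{DRESS}

Graphs are finite, simple and unweighted. A \emph{state} of $G=(V,E)$ is a vector $d\in\mathbb R_{>0}^E$. After substituting the loop value $d_{uu}=2$, the update of \cite{dress,climbing} reads
\begin{equation}\label{eq:dress}
F(d)_{uv}=\frac{U_{uv}}{\sqrt{s_us_v}},
\end{equation}
where
\[
s_u=2+\sum_{y\in N(u)}d_{uy},\qquad
U_{uv}=4+2d_{uv}+\sum_{y\in N(u)\cap N(v)}(d_{uy}+d_{yv}).
\]
A \emph{run} is a sequence with $d^{(t+1)}=F(d^{(t)})$. The \emph{standard run} starts with all edges equal to $1$. One may also give the loops the value $1$ at time $0$. Our proofs cover both conventions.

\subsection{\texorpdfstring{$\Delta^k$}{Delta-k}-DRESS}

\begin{definition}[$\Delta^k$-DRESS]
A \emph{card of depth $k$} is an induced subgraph $G\setminus S$ with $|S|=k$. The $\Delta^k$-DRESS fingerprint of $G$ \emph{exists} if the standard run converges on every such card. It is then the multiset of the sorted limits.
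\end{definition}

\subsection{NOR Networks}

\begin{definition}[NOR network]
A \emph{NOR network} is a finite set of gates, each called \emph{heavy} or \emph{light}. Every gate $g$ has two inputs $g',g''$ of the opposite kind, possibly equal, and is an input of at most two gates. A configuration $x(0)$ of bits evolves by
\[
x_g(q+1)=\neg\bigl(x_{g'}(q)\vee x_{g''}(q)\bigr).
\]
The network \emph{settles} if $x(q)$ is eventually constant.
\end{definition}

\begin{lemma}[{cf.\ \cite[Lemmas 3 and 9]{goles}}]\label{lem:circuit}
From a circuit $f:\{0,1\}^r\to\{0,1\}^r$ and a string $y$ one can compute in polynomial time a NOR network, a configuration $x(0)$ and an integer $h\ge1$ such that $r$ designated gates hold $f^{\lceil q/h\rceil}(y)$ at time $q$. The network settles if and only if $f^q(y)$ is eventually constant. If $f$ has bounded depth, fan-in and fan-out, the network has $O(r)$ gates.
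\end{lemma}

\begin{proof}
Carry each bit together with its negation, which makes the circuit monotone. Insert identity gates so that fan-in and fan-out are at most two and the circuit has an even number $h$ of layers, alternately OR and AND. Store the values of the OR layers negated. Every gate is now a NOR of gates in the previous layer. Identify layer $h$ with the input layer $0$, and call the even layers heavy. Initialize layer $0$ from $y$, and layers $1,\dots,h-1$ with the values computed from $y$. Then layer $0$ advances by one application of $f$ at times $1,h+1,2h+1,\dots$, and the other layers follow it.
\end{proof}

\section{Existence and Complexity of the Fingerprint}

All our results follow from one theorem, which is proved in Section~\ref{sec:proof}.

\begin{theorem}[Simulation]\label{thm:sim}
Fix $k\ge0$. From a NOR network with $m$ gates, a configuration $x(0)$ and a gate $g^*$, one can construct in polynomial time a graph $G$ with $O_k(m)$ vertices and maximum degree $O_k(1)$, an edge set $E_2$, and an edge $e^*\notin E_2$. On every card of depth at most $k$, the standard run has the following properties.
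\begin{enumerate}
\item[(a)] It converges if and only if the network settles. The limit is then an attracting fixed point.
\item[(b)] At all times $t\ge1$, the edges of $E_2$ are within $0.1$ of $2$, and the edges outside $E_2\cup\{e^*\}$ are at most $0.1$.
\item[(c)] If the card contains $e^*$, its value at time $50q-44$ is within $0.1$ of $2x_{g^*}(q)$, for all $q\ge1$.
\end{enumerate}
Moreover, for any second configuration $\tilde x(0)$:
\begin{enumerate}
\item[(d)] Some run on the same graph $G$, started at time $1$, satisfies (a)--(c) for $\tilde x$.
\item[(e)] The graphs for $x(0)$ and $\tilde x(0)$ can be chosen so that the first is an induced subgraph of the second.
\end{enumerate}
\end{theorem}

The \emph{latch} is the network of two gates, each reading the other twice. It fixes $(0,1)$ and $(1,0)$, and it exchanges $(0,0)$ and $(1,1)$.

\begin{theorem}[No limit, several fixed points]\label{thm:false}
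There is a graph on which some edge of the standard run is infinitely often at most $0.1$ and infinitely often at least $1.9$. The same graph has two attracting fixed points whose sorted vectors differ by at least $1.8$ in some entry.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:sim} to the latch started at $(0,0)$. Part (c) gives the oscillation. Part (d), applied to $(0,1)$ and $(1,0)$, gives two attracting fixed points. One has $|E_2|$ entries of size at least $1.9$ and the other has $|E_2|+1$. All their remaining entries are at most $0.1$.
\end{proof}

\begin{theorem}[Broken Staircase]\label{thm:break}
For every $k\ge0$ there is a graph whose $\Delta^i$-DRESS fingerprint exists for all $i<k$ but not for $i=k$.
\end{theorem}

\begin{proof}
Let $G$ be the graph for the latch started at $(0,1)$. By (e), choose it to contain the graph for $(0,0)$ as an induced subgraph. Then the standard run fails to converge on some card $G\setminus S$. Take $S$ of minimum size. By (a), $|S|>k$. Delete all but $k$ vertices of $S$ from $G$. The resulting graph has a non-convergent card of depth $k$, and by minimality none of smaller depth.
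\end{proof}

\begin{theorem}[Hardness]\label{thm:hard}
For every fixed $k\ge0$, the following hold on graphs of maximum degree $O_k(1)$.
\begin{enumerate}
\item[(i)] Deciding whether the $\Delta^k$-DRESS fingerprint exists is PSPACE-hard.
\item[(ii)] Computing it with error at most $1/2$ in each entry is PSPACE-hard, even under the promise that it exists.
\item[(iii)] There are arbitrarily large graphs for which it exists, but on some card an edge is still at distance at least $1.8$ from its limit at a time $2^{\Omega(|V|)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a polynomial-space machine deciding a PSPACE-complete language. Apply Lemma~\ref{lem:circuit} and Theorem~\ref{thm:sim} to its step function $f$ and its initial configuration.

\textbf{Part (i):} Let $f$ fix accepting configurations and flip a spare bit in rejecting ones. By (a), the fingerprint exists exactly when the machine accepts.

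\textbf{Part (ii):} Let $f$ fix all halting configurations, and let $g^*$ hold a bit that records acceptance. The fingerprint exists by (a). By (b) and (c), all its entries are within $0.1$ of $0$ or $2$, so an approximation determines how many entries of each card exceed $1$. The largest such number is $|E_2|+1$ if the machine accepts and $|E_2|$ otherwise. It is attained by deleting $k$ pendant vertices of primers (Section~\ref{sec:construction}), which meet no edge of $E_2\cup\{e^*\}$.

\textbf{Part (iii):} Use instead a machine that counts to $2^r$ on $O(r)$ cells, then sets a flag in its first cell and halts. Store the head and the control state in the cells. The step function then has bounded depth, fan-in and fan-out, so $|V|=O_k(r)$. Let $g^*$ hold the flag. By (c), $e^*$ is at most $0.1$ at some time after $2^r$, while its limit is at least $1.9$.
\end{proof}

\section{The Missing Contraction}

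\paragraph{Why Birkhoff's theorem does not apply.} That theorem \cite{birkhoff} concerns positive linear maps. The map $F$ is neither linear nor order-preserving: raising an edge at $u$ lowers the other edges at $u$ that share no triangle with it. Our gates use this effect as negation.

\paragraph{Triangles are needed.} A triangle-free graph has at most one fixed point. Indeed, a fixed point satisfies $d_{uv}=4/(\sqrt{s_us_v}-2)$, which decreases in $s_us_v$. For two fixed points $d,\tilde d$ this gives
\[
\sum_u(s_u-\tilde s_u)\ln\frac{s_u}{\tilde s_u}
=\sum_{uv\in E}(d_{uv}-\tilde d_{uv})\ln\frac{s_us_v}{\tilde s_u\tilde s_v}\le0 .
\]
Each term on the left is nonnegative, so $s=\tilde s$ and $d=\tilde d$.

\paragraph{How triangles amplify.} A value passed along a chain of triangles acquires a factor $s_v^{-1/2}$ at each vertex $v$ that it visits. By visiting several vertices that store the same bit, it amplifies that bit. Two obstacles remain. First, triangles transmit in both directions, and reading a vertex disturbs it. We suppress both effects by alternating very large and very small vertex sets along the chain. Second, a vertex with input $I$ obeys roughly $s^{(t+1)}=I^{(t)}/\sqrt{s^{(t)}}$, so each change of input leaves an echo. We cancel the echo by reading the product $s^{(t+1)}\sqrt{s^{(t)}}$.

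\section{Simulation Theorem: Proof}\label{sec:proof}

After the construction, the proof has four components. The One-Step Lemma reduces \eqref{eq:dress} to a simple recursion. The Priming Lemma shows that the standard run loads the input. The Tracking Lemma shows that errors do not accumulate, and the Settling Lemma gives convergence when the network settles.

\subsection{Construction}\label{sec:construction}

\paragraph{Constants.} Let $K$ be a sufficiently large absolute constant that is the sixth power of an integer. Put
\[
\eta=\frac1{1000K},\qquad \delta=\frac4K,\qquad \eps=K^{-30}.
\]
Then choose integers $n,Q,M$ in this order, each sufficiently large in terms of $k$ and the earlier constants, with $n$ a multiple of $\eps^{-102}$. None of them depends on the network. For $0\le i\le100$ let
\[
\theta_i=\begin{cases}\eps^{-101}&i\text{ even},\\ \eps^{102}&i\text{ odd},\end{cases}
\qquad \Theta_i=\theta_0\cdots\theta_i,\qquad \Theta_{-1}=1 .
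\]
Thus $\theta_i\theta_{i+1}=\eps$ and $\Theta_{99}=\eps^{50}$. Also $\Theta_i\le\eps^{-101}$ for all $i$, and $\Theta_i\le\eps$ for odd $i\ge1$. We write $a\approx_\rho b$ for $|\ln(a/b)|\le\rho$.

\paragraph{Wires.} Each gate $g$ has twelve \emph{wires} $z=(g,j)$, $1\le j\le12$. Put $\chi_z=0$ if $j\in\{5,6,11,12\}$ and $\chi_z=1$ otherwise. The \emph{delay} $\tau_z$ and \emph{mass} $\mu_z$ are
\[
(\tau_z,\mu_z)=\begin{cases}(4j,\ \eps^{-51})&g\text{ heavy},\\ (4j+1-\chi_z,\ 1)&g\text{ light}.\end{cases}
\]
Wire $z$ is represented by a set $W_z$ of $2\mu_z\eps^{-101}n^4$ vertices. No two wire vertices are adjacent.

The \emph{inputs} of $z$ are the twelve distinct wires $(g',1),\dots,(g',6),(g'',7),\dots,(g'',12)$. An input $w$ has \emph{lag}
\[
\lambda_{zw}=50+\tau_z-\tau_w-\chi_w .
\]
If $w$ has index $l$, then $\tau_w+\chi_w\in\{4l,4l+1\}$, with the second value when $w$ is light. So the twelve lags lie in $[5,95]$ and differ pairwise by at least $3$. They are all odd when $z$ is heavy.

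\paragraph{Fans.} A \emph{fan for $z$} consists of $n^3$ new, pairwise non-adjacent \emph{pivots} and sets $L_0,\dots,L_{100}$ with $|L_i|=2\theta_in^4$. Each pivot is joined to all of $L_i$ by \emph{spokes at position $i$}. Consecutive sets $L_i,L_{i+1}$ are completely joined by \emph{rim edges}.

We take $L_{100}\subseteq W_z$, and $L_{100-\lambda_{zw}}\subseteq W_w$ for each input $w$. Every other $L_i$ consists of new vertices, called \emph{private}. The set $L_0$ induces a disjoint union of cliques of size $n$, and the other sets are independent. Every rim edge has a private end.

For each $z$ we take $2K\mu_z\eps^{-50}n^6$ fans. For each position occupied by a wire, we cut that wire into blocks of the required size and use each block in equally many fans. This is possible because the number of blocks divides $\eps^{-254}$, and hence $n^6$. Let $E_2$ be the set of all \emph{clique edges} inside the sets $L_0$.

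\paragraph{Anchors.} Each vertex introduced so far receives new neighbors, called its \emph{anchors}, as in Table~\ref{tab:anchors}. The vertices of one clique share their anchors, and all other vertices have their own.

\begin{table}[h]
\centering
\caption{Anchors. In each row, the unit is the product of the two preceding entries.}
\label{tab:anchors}
\begin{tabular}{@{}lccc@{}}
\toprule
Vertex & Anchors & Nominal value of an anchor edge & Unit\\
\midrule
pivot & $n^3$ & $2n^{-1}$ & $2n^2$\\
clique vertex & $2n^8$ & $n^{-2}$ & $2n^6$\\
other private vertex, or wire vertex & $n^9$ & $2n^{-3}$ & $2n^6$\\
\bottomrule
\end{tabular}
\end{table}

We normalize states as follows. Let $\sigma_v$ be $s_v$ divided by the unit of $v$. For an anchor edge $e$, let $a_e$ be $d_e$ divided by its nominal value. For a spoke $e$ at position $i$, define $c_e$ by
\[
d_e=\Theta_{i-1}n^{-3}c_e .
\]

\paragraph{Probe.} Add a new edge $e^*=oo'$, and join $o$ to $K^{1/6}n^3$ vertices of $W_{(g^*,1)}$. The edges at $o$ are the \emph{probe edges}. This completes the \emph{base graph}, which does not depend on $x(0)$.

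\paragraph{Ideal values.} Set $x(q)=x(0)$ for $q<0$. For all integers $T$ define
\[
B_g(T)=x_g\bigl(\lfloor T/50\rfloor+2\bigr),\qquad
X_g(T)=\sum_{\nu\ge0}(-\tfrac12)^\nu B_g(T-1-\nu)\in[-\tfrac23,\tfrac43].
\]
Then
\begin{equation}\label{eq:echo}
X_g(T+1)+\tfrac12X_g(T)=B_g(T).
\end{equation}
For a wire $z=(g,j)$ and all integers $t$, put
\[
\bar\sigma_z(t)=K^{X_g(t-\tau_z)},\qquad \bar a_z(t+1)=\bar\sigma_z(t)^{-1/2},\qquad \bar c_{z,-1}(t)=1,
\]
\[
\bar c_{z,i}(t+1)=\begin{cases}\bar c_{z,i-1}(t)\,\bar\sigma_w(t)^{-1/2}&\text{if }L_i\subseteq W_w,\\ \bar c_{z,i-1}(t)&\text{if $L_i$ is private.}\end{cases}
\]
Each $\bar c_{z,i}$ is a product of at most thirteen factors $\bar\sigma^{-1/2}$, so it lies in $[K^{-9},K^9]$.

Let $T=t-\tau_z$ and $q=\lfloor T/50\rfloor+2$. Unrolling the recursion gives $\bar c_{z,99}(t)=\prod_w\bar\sigma_w(t-\lambda_{zw})^{-1/2}$, over the inputs $w$. Here $t-\lambda_{zw}-\tau_w=T-50+\chi_w$. In each group of six inputs, four have $\chi_w=1$ and two have $\chi_w=0$. So \eqref{eq:echo} yields
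\begin{equation}\label{eq:nor}
\bar c_{z,99}(t)=K^{-2x_{g'}(q-1)-2x_{g''}(q-1)},\qquad
\bar\sigma_z(t+1)=K^{x_g(q)}\,\bar\sigma_z(t)^{-1/2}.
\end{equation}
For $t\ge0$ we have $q\ge1$, since $\tau_z\le49$. In that case $\bar c_{z,99}(t)=1$ if $x_g(q)=1$, and $\bar c_{z,99}(t)\le K^{-2}$ if $x_g(q)=0$.

\paragraph{Primers.} The last gadget matters only in the first round. Partition the base graph, apart from $o$ and $o'$, into \emph{classes}. For each wire $z$ these are $W_z$, the pivots of all fans for $z$, and, for each private position $i$, the union of the sets $L_i$ in these fans. The anchors of each such class form a further class.

Suppose that classes $A,B$ are joined by spokes or by anchor edges. These edges have a common \emph{target} value $\bar d_{AB}$. It is given by $c=\bar c_{z,i}(1)$ for spokes, by $a=\bar a_z(1)$ for anchor edges at $W_z$, and by $a=1$ for other anchor edges. Add $\lfloor Q\bar d_{AB}/2\rfloor$ new vertices, called \emph{primers}, each joined to all of $A\cup B$.

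All targets tend to $0$ as $n$ grows, and each class lies in boundedly many such pairs. So each class $A$ has received at most $Q/2$ primers. Add further primers, joined to all of $A$ only, until it has exactly $Q$. Finally, give each primer $M$ \emph{pendant} neighbors of its own. All edges at primers are \emph{primer edges}.

This defines $G$. Each gate contributes a bounded number of vertices, and degrees are bounded. The targets range over a fixed finite set, so $G$ is computable in polynomial time.

From now on we work on a fixed card of depth at most $k$. Every vertex set whose size we use has at least $n$ elements, so the deletions change its size by a factor $1+O(k/n)$.

\subsection{One-Step Lemma}

\begin{definition}
A state is \emph{tame} if:
\begin{enumerate}
\item[(T1)] spokes have $K^{-10}\le c_e\le K^{10}$, and anchor edges at wire vertices have $K^{-1}\le a_e\le K$;
\item[(T2)] other anchor edges have $a_e\approx_\eta1$, and clique edges have $d_e\approx_{\eta^2}2$;
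\item[(T3)] rim edges are at most $n^{-9/2}$, $e^*$ is at most $2$, other probe edges are at most $n^{-2}$, primer edges are at most $M^{-1/5}$, and pendant primer edges are at least $M^{-1/2}$.
\end{enumerate}
\end{definition}

For a pivot $p$, let $c_{p,i}$ be the mean of $c$ over its spokes at position $i$, with $c_{p,-1}=1$ and $c_{p,101}=0$. For a wire vertex $v$, let $a_v$ be the mean of $a$ over its anchor edges, and $c_v$ the mean of $c$ over its spokes at position $100$.

\begin{lemma}[One-Step]\label{lem:step}
Let $d$ be tame, and mark the values in $F(d)$ by primes. Then $F(d)$ satisfies (T2) and (T3). For a wire vertex $v$ and an anchor edge $e$ at $v$,
\begin{equation}\label{eq:wire}
\sigma_v\approx_\eta a_v+Kc_v,\qquad a'_e\approx_\eta\sigma_v^{-1/2}.
\end{equation}
For a spoke $pv$ at position $i$,
\begin{equation}\label{eq:spoke}
c'_{pv}\approx_{2\eta}\begin{cases}c_{p,i-1}\,\sigma_v^{-1/2}&v\text{ a wire vertex},\\ c_{p,i-1}&v\text{ private}.\end{cases}
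\end{equation}
\end{lemma}

\begin{proof}
Asymptotic notation refers to $n\to\infty$ with $K$ and $k$ fixed.

\textit{Step 1 (primers).} A primer $y$ has $M^{1/2}/2\le s_y\le2M^{4/5}$. The numerator of an edge at $y$ lies between $4$ and a bound independent of $M$, and a pendant vertex has $s\le3$. For large $M$ this gives (T3) for the new primer edges. Primer edges add at most $2QM^{-1/5}\le1/n$ to any $s_u$ or $U_{uv}$ of the base graph. We absorb this into the errors below.

\textit{Step 2 (denominators).} The spokes from a pivot $p$ to $L_i$ sum to $(1+o(1))\,2n\Theta_ic_{p,i}$. Hence non-anchor edges contribute $O(n)$ to $s_p$. At a private vertex, spokes contribute $O(1)$, rim edges $o(1)$ and clique edges $O(n)$. So $\sigma\approx_{\eta+o(1)}1$ at pivots and private vertices. Every anchor has $s=2+O(1/n)$.

Now let $v\in W_w$. Its anchor edges contribute $(1+o(1))a_v$ to $\sigma_v$. Its $O(n^{10})$ rim edges and its possible probe edge contribute $o(1)$. If $w$ occupies position $i$ in the fans for $z$, then $v$ lies in a fraction $\theta_i\eps^{101}/\mu_w$ of them. Their spokes therefore contribute
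\[
(1+o(1))\,K\cdot\frac{\mu_z}{\mu_w}\eps^{51}\Theta_i\cdot(\text{mean of $c$ on these spokes})
\]
to $\sigma_v$. The middle factor is bounded as follows.
\begin{itemize}
\item If $z=w$, then $i=100$ and the factor is $1$.
\item If $z$ is heavy and $w$ is light, then $i$ is odd and the factor is $\Theta_i\le\eps$.
\item If $z$ is light and $w$ is heavy, the factor is $\eps^{102}\Theta_i\le\eps$.
\end{itemize}
At most $24$ wires have $w$ as an input, so the last two cases contribute at most $25K^{11}\eps$ in total. Since $a_v\ge1/K$, the first part of \eqref{eq:wire} follows.

\textit{Step 3 (spokes).} In the base graph, the common neighbors of a pivot $p$ and a vertex $v\in L_i$ are $L_{i-1}\cup L_{i+1}$, together with the rest of the clique of $v$ if $i=0$. Rim edges contribute $o(1)$ to $U_{pv}$. For $i=0$, the clique contributes $2n$ up to relative error $\eta^2+o(1)$ in the logarithm. As $\Theta_{i+1}=\eps\Theta_{i-1}$, we get
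\[
U_{pv}\approx_{\eta^2+o(1)}2n\Theta_{i-1}\,(c_{p,i-1}+\eps\,c_{p,i+1}).
\]
The second summand is at most $K^{-10}$ times the first. Dividing by $2n^4\sqrt{\sigma_p\sigma_v}$ gives \eqref{eq:spoke}.

\textit{Step 4 (anchor and clique edges).} An anchor edge at a clique vertex has $U\approx_{\eta^2+o(1)}2n$. Any other anchor edge has $U=4+o(1)$. In each row of Table~\ref{tab:anchors} this gives $a'_e\approx_{\eta^2+o(1)}\sigma_v^{-1/2}$. That proves the second part of \eqref{eq:wire}. It also proves (T2) for anchor edges, since $\eta/2+\eta^2<\eta$.

The ends of a clique edge $uv$ have the same closed neighborhood. So $U_{uv}=s_u+s_v$, and
\begin{equation}\label{eq:twin}
d'_{uv}=2\cosh\bigl(\tfrac12\ln(s_u/s_v)\bigr).
\end{equation}
The argument of $\cosh$ is at most $\eta+o(1)$ in absolute value. As $\ln\cosh y\le y^2/2$, (T2) follows.

\textit{Step 5 (rim and probe edges).} The common neighbors of a rim edge in the base graph are the pivots of one fan and at most $n$ clique vertices. Its numerator is $O(n)$, so its new value is $O(n^{-5})$. Probe edges lie in no triangle. Those other than $e^*$ get the value $O(n^{-3})$, and
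\begin{equation}\label{eq:probe}
d'_{e^*}=2\sqrt{\frac{2+d_{e^*}}{2+d_{e^*}+R}}\le2,
\end{equation}
where $R$ is the sum of the other probe edges.
\end{proof}

\subsection{Priming Lemma}

Call a state \emph{ready} if it is tame and $d_e\approx_\eta\bar d_{AB}$ for every spoke or anchor edge $e$ between classes $A$ and $B$.

\begin{lemma}[Priming]\label{lem:prime}
In the standard run, $d^{(1)}$ is ready.
\end{lemma}

\begin{proof}
Here implied constants may depend on $n$, but not on $Q$ or $M$. At time $0$, every vertex in a class has $s=Q+O(1)$. The common primers of a spoke or anchor edge are exactly those added for its pair of classes, so its numerator is $Q\bar d_{AB}+O(1)$. Its new value is $\bar d_{AB}+O(1/Q)$.

Rim and probe edges have no common primers. Apart from $e^*$, which is at most $2$, they get values $O(Q^{-1/2})$. Clique edges get the value $2$ by symmetry. Primer edges get values $O(M^{-1/2})$. A pendant primer edge gets at least $4/\sqrt{2M+O(1)}\ge M^{-1/2}$, under either convention for the loops.
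\end{proof}

\subsection{Tracking Lemma}

\begin{lemma}[Tracking]\label{lem:track}
If $d^{(1)}$ is ready, then $d^{(t)}$ is tame for all $t\ge1$. Moreover, $\sigma_v(t)\approx_1\bar\sigma_z(t)$ for $v\in W_z$, $a_e(t)\approx_1\bar a_z(t)$ for anchor edges at $W_z$, and $c_e(t)\approx_1\bar c_{z,i}(t)$ for spokes at position $i$ in the fans for $z$.
\end{lemma}

\begin{proof}
Let $\alpha_z(t)$ be the maximum of $|\ln(\sigma_v(t)/\bar\sigma_z(t))|$ over $v\in W_z$, and put $\alpha_z(t)=0$ for $t\le0$. Define $\gamma_{z,i}(t)$ in the same way for spokes, with $\gamma_{z,-1}=0$.

We prove the lemma by induction on $t$, together with a sharper bound. If $z=(g,j)$ and $t-\tau_z=50(q-2)+\nu$ with $0\le\nu\le50$, then
\begin{equation}\label{eq:envelope}
\alpha_z(t)\le\begin{cases}27\delta\,2^{-\nu}+2\delta&\text{if }x_g(q)=0,\\ 27\delta\,(1+12\nu)2^{-\nu}+26\delta&\text{if }x_g(q)=1.\end{cases}
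\end{equation}
Both bounds lie between $2\delta$ and $202\delta$. At $\nu=50$ both are below $27\delta$, so the case $\nu=0$ for $q+1$ follows from the case $\nu=50$ for $q$.

\textbf{Base case ($t\le1$):} For $t\le0$ the bound is trivial. Readiness and \eqref{eq:wire} give
\[
\sigma_v(1)\approx_{2\eta}\bar\sigma_z(0)^{-1/2}\bigl(1+K\bar c_{z,99}(0)\bigr).
\]
By \eqref{eq:nor}, $\alpha_z(1)\le2\eta+1/K\le2\delta$.

\textbf{Inductive step:} Assume all claims up to time $t\ge1$. By \eqref{eq:spoke},
\[
\gamma_{z,i}(t+1)\le\gamma_{z,i-1}(t)+\tfrac12\alpha_w(t)+2\eta,
\]
where the middle term is present only if $L_i\subseteq W_w$. The same holds at earlier times. Unrolling back to position $-1$ or to time $1$ gives $\gamma_{z,i}(t+1)\le1400\delta<1$, and also
\begin{equation}\label{eq:gamma}
\gamma_{z,99}(t)\le\tfrac12\sum_{w\text{ input of }z}\alpha_w(t-\lambda_{zw})+201\eta .
\end{equation}
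By \eqref{eq:wire}, anchor edges at wires have error at most $101\delta+\eta<1$ at time $t+1$. So (T1) holds at time $t+1$, and $d^{(t+1)}$ is tame by Lemma~\ref{lem:step}. We may therefore use the first part of \eqref{eq:wire} at time $t+1$. It gives, for $v\in W_z$,
\[
\sigma_v(t+1)\approx_{3\eta}\sigma_v(t)^{-1/2}(1+K\tilde c)
\quad\text{for some}\quad \tilde c\approx_{\gamma_{z,99}(t)}\bar c_{z,99}(t).
\]
Write $t-\tau_z=50(q-2)+\nu$ with $0\le\nu\le49$, and compare with \eqref{eq:nor}.

\textbf{Case A ($x_g(q)=0$):} Here $K\tilde c\le3/K$. Hence $\alpha_z(t+1)\le\frac12\alpha_z(t)+\delta$, which gives the first line of \eqref{eq:envelope} for $\nu+1$.

\textbf{Case B ($x_g(q)=1$):} Here $\bar c_{z,99}(t)=1$, so $|\ln((1+K\tilde c)/K)|\le\gamma_{z,99}(t)+1/K$. Both input gates are $0$ in $x(q-1)$, and
\[
t-\lambda_{zw}-\tau_w=50(q-3)+\nu+\chi_w .
\]
So each of the twelve terms in \eqref{eq:gamma} obeys the first line of \eqref{eq:envelope}, with offset $\nu$ or $\nu+1$. Therefore
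\[
\alpha_z(t+1)\le\tfrac12\alpha_z(t)+6\bigl(27\delta\,2^{-\nu}+2\delta\bigr)+\delta
\le27\delta\,(13+12\nu)2^{-\nu-1}+26\delta .
\]
This is the second line of \eqref{eq:envelope} for $\nu+1$.
\end{proof}

\subsection{Settling Lemma}

\begin{lemma}[Settling]\label{lem:settle}
If $d^{(1)}$ is ready and the network settles, the run converges to an attracting fixed point.
\end{lemma}

\begin{proof}
Call a wire \emph{on} or \emph{off} according to the final bit of its gate. The inputs of an on wire are off. All ideal values converge. By \eqref{eq:nor}, the limit of $K\bar c_{z,100}/\bar a_z$ is $K$ if $z$ is on, and at most $1/K$ if $z$ is off.

Let $\mathcal B$ be the set of tame states in which every spoke, and every anchor edge at a wire, is $\approx_2$ its limiting ideal value. In the coordinates $\ln d_e$, the set $\mathcal B$ is closed and convex. By Lemma~\ref{lem:track}, it contains the run from some time on. We show that $F$ shrinks distances on $\mathcal B$.

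\textit{Step 1 (the Jacobian).} Let $\pi(f,Y)$ be the fraction of a sum $Y$ contributed by the edge $f$. Then
\[
J_{uv,f}=\frac{\partial\ln F(d)_{uv}}{\partial\ln d_f}=\pi(f,U_{uv})-\tfrac12\pi(f,s_u)-\tfrac12\pi(f,s_v).
\]
So each row of $J$ has absolute sum at most $2$.

\textit{Step 2 (dominant terms).} On $\mathcal B$, the estimates in Lemma~\ref{lem:step} identify all but a fraction $O(1/K)$ of the following sums. The implied constant is absolute.
\begin{itemize}
\item At a pivot, a private vertex or a vertex of an off wire, $s_u$ comes from the anchor edges. At a vertex of an on wire it comes from the spokes at position $100$. At a primer it comes from the pendant edges. At an anchor or pendant vertex it comes from the constant $2$.
\item For a spoke at position $i\ge1$, $U_e$ comes from the spokes at position $i-1$ of the same fan. For a spoke at position $0$, or an anchor edge at a clique, it comes from clique edges. For other anchor edges, pendant edges, and probe edges other than $e^*$, it comes from the constant $4$.
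\item For a rim edge, $U_e$ comes from the constant, spokes and clique edges. For a non-pendant primer edge, it comes from the constant and non-probe edges of the base graph.
\end{itemize}

\textit{Step 3 (levels).} Assign a level $\ell(e)$ to each edge:
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Level & Edges\\
\midrule
$0$ & clique edges\\
$1$ & pendant primer edges; anchor edges not at on wires\\
$2+i$ & spokes at position $i$ in fans for on wires\\
$103$ & anchor edges at on wires\\
$104+i$ & spokes at position $i$ in fans for off wires\\
$205$ & rim edges\\
$206$ & non-pendant primer edges\\
$207$ & probe edges\\
\bottomrule
\end{tabular}
\end{center}
We claim that in each row of $J$, the entries of higher level have absolute sum $O(1/K)$, and those of the same level have absolute sum at most $3/4$.

For a clique edge, differentiating \eqref{eq:twin} shows that the whole row has absolute sum $O(\eta)$. For $e^*$, differentiating \eqref{eq:probe} gives the absolute row sum
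\[
\frac12\Bigl(\frac{d_{e^*}}{2+d_{e^*}}-\frac{d_{e^*}}{s_o}\Bigr)+\frac{R}{2s_o}\le\frac14+\frac12 .
\]
For every other edge, Step~2 shows that the dominant terms are constants or have lower level, except possibly in the sum $s_u$ at one end. There they have the same level and carry the coefficient $1/2$. The exception occurs at levels $1$, $102$ and $207$. For levels $2$ to $101$ we use that the inputs of an on wire are off. This proves the claim.

\textit{Step 4 (contraction).} In the norm $\|y\|=\max_e16^{-\ell(e)}|y_e|$, we obtain
\[
\|J\|\le\tfrac34+\tfrac2{16}+O(16^{207}/K)\le0.9
\]
throughout $\mathcal B$, for large $K$. By convexity, $\|\ln d^{(t+1)}-\ln d^{(t)}\|$ eventually decreases geometrically. So the run converges to a fixed point in $\mathcal B$. There $\|J\|<1$, so the fixed point is attracting.
\end{proof}

\subsection{Assembling the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
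By Lemmas~\ref{lem:prime} and~\ref{lem:track}, the standard run is tame from time $1$ on. This gives (b).

A wire $z=(g,1)$ has $\tau_z=4$. Put $t_q=50q-46$ for $q\ge1$. By \eqref{eq:echo}, the distance from $X_g$ to $\frac23B_g$ halves in each round while $B_g$ is constant. Hence, for large $K$,
\begin{equation}\label{eq:read}
\bigl|\log_K\sigma_v(t)-\tfrac23x_g(q)\bigr|\le0.001\qquad(v\in W_z,\ t\in\{t_q-1,t_q\}).
\end{equation}

\textbf{Part (a):} If the network does not settle, some gate takes both values infinitely often, and \eqref{eq:read} rules out convergence. Otherwise Lemma~\ref{lem:settle} applies.

\textbf{Part (c):} By \eqref{eq:dress}, $R(t+1)$ is within an absolute constant factor of $K^{1/6}s_o(t)^{-1/2}$ times the mean of $\sigma_v(t)^{-1/2}$ over the wire neighbors of $o$. Also $2\le s_o\le4+R$. If $x_{g^*}(q)=1$, then \eqref{eq:read} gives $R(t_q+1)\le K^{-0.1}$. If $x_{g^*}(q)=0$, it gives first $s_o(t_q)\le K^{0.18}$ and then $R(t_q+1)\ge K^{0.07}$. By \eqref{eq:probe}, the value of $e^*$ at time $t_q+2=50q-44$ is at least $1.9$ in the first case and at most $0.1$ in the second.

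\textbf{Part (d):} The exact numbers of primers were used only in Lemma~\ref{lem:prime}. So it suffices to exhibit a state that is ready for $\tilde x$. Give spokes and anchor edges their targets for $\tilde x$. Give clique edges the value $2$, rim and probe edges $n^{-5}$, and primer edges $M^{-1/3}$.

\textbf{Part (e):} The two graphs have the same base graph. For the second, replace $Q$ by a constant so large that each set of primers is at least as large as the corresponding set in the first. Then choose one $M$ that is large enough for both. Deleting the surplus primers and their pendant neighbors turns the second graph into the first.
\end{proof}

\section{Discussion}

\paragraph{Comparison with WL.} The two-dimensional WL coloring of pairs determines every iterate of the standard run, as observed in \cite{dress}. That coloring is computable in polynomial time. So the DRESS limit contains no more information than a polynomial-time invariant, and is nevertheless PSPACE-hard to approximate.

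\paragraph{Implementations.} Our constants, including the degree bound, are enormous, and the results do not conflict with the experiments in \cite{dress}. Stopping the standard run after a prescribed number of rounds gives a well-defined isomorphism invariant. What fails is the guarantee that its output is near a limit.

\paragraph{Open questions.}
\begin{enumerate}
\item \textbf{How small can a counterexample be?} In particular, what is the least maximum degree at which the standard run can fail to converge?
\item \textbf{Is convergence decidable?} Theorem~\ref{thm:hard} is only a lower bound. Our gates work at constant precision, and we do not know whether exact runs can exploit unbounded precision.
\end{enumerate}

\section{Conclusion}

A run of DRESS can carry out any polynomial-space computation, even after a fixed number of vertices has been deleted. For the hierarchy of \cite{climbing}, this has two consequences:

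\begin{itemize}
\item \textbf{Existence:} the iteration can oscillate and can have several attracting fixed points. The first depth at which the fingerprint fails to exist can be any $k\ge0$.
\item \textbf{Complexity:} at every fixed depth, the fingerprint is PSPACE-hard to approximate even when it exists, and reaching it can take exponentially many rounds.
\end{itemize}

\end{document}
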